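\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}

\title{A short convergence proof for optimal pricing control\\ in distribution networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of B\"urger, De Persis and Allg\"ower that their pricing controller balances the inventories of a distribution network and tracks the optimal flow from any initial state. The hypotheses are theirs: a bounded and balanced supply, smooth Legendre-type costs with positive second derivatives, and uncapacitated lines that connect all inventories. The storage imbalance and the flow residual are shown to obey a stable linear equation with constant coefficients, and the prices are bounded by summing flows over a cut. No storage function and no auxiliary optimization problem is needed. The same two facts show that the flows converge exponentially, at a rate that depends only on the graph and the controller gain.
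\end{abstract}

\section{Introduction}

In a distribution network, goods enter and leave at inventories and travel between them along transportation lines. If supply and demand are constant, the cheapest routing is the solution of a convex network flow problem \cite{Rockafellar}. If they vary, a controller has to follow a moving optimum while keeping the stored goods evenly spread.

Balancing under a time-varying supply was treated with internal models in \cite{DePersis}, and optimal routing with quadratic costs in \cite{BD}. For Legendre-type costs, which can encode line capacities, B\"urger, De Persis and Allg\"ower \cite{BDA} introduced a controller that acts on the node prices. Their main theorem states that all closed-loop trajectories are bounded, that the inventories become balanced, and that the flows become optimal. Their proof estimates a composite storage function and then bounds the prices through a family of auxiliary flow problems. It is the only earlier proof known to us.

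Two older ideas are relevant. First, along a continuous Newton method the residual satisfies a linear differential equation \cite{Branin}. This principle also underlies prediction-correction methods for time-varying optimization \cite{Fazlyab}, where uniform strong convexity converts a small residual into a small error. That hypothesis is not available here. Second, in a network of monotone resistors no branch current exceeds the total injected current. This is the \emph{no-gain property} of circuit theory \cite{Wolaver}; see \cite{Duffin}, \cite{Vuffray} for related monotonicity arguments.

We show here that these two ideas suffice for the theorem of \cite{BDA}, under its original hypotheses (Assumptions \ref{ass.W}--\ref{ass.Cost} below). The first makes the error dynamics linear, so that stability is read off from $2\times2$ matrices. The second bounds the prices in a few lines. We claim neither idea as new, and we prove both in the form required. Together they also give an explicit exponential bound on the flow error, which is not in \cite{BDA}.

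Section \ref{sec.Model} sets up the model, and Section \ref{sec.Routing} introduces the prices and the no-gain inequality. The theorem is proved in Section \ref{sec.Feedback} and illustrated in Section \ref{sec.Example}. The classical identity on which the controller is built is verified in the appendix.

\medskip
\noindent\textbf{Preliminaries:}
The network is an arbitrarily oriented graph with $n\ge2$ nodes and $m$ lines. Column $j$ of its incidence matrix $B\in\R^{n\times m}$ has the entry $+1$ at the initial node of line $j$, the entry $-1$ at its terminal node, and zeros elsewhere. We write $\1$ for the all-ones vector, $\1_S$ for the indicator vector of a node set $S$, and $Q=I-\frac1n\1\1^T$. Thus $QB=B$ and $B^TQ=B^T$. The range of a matrix $M$ is $\mc R(M)$ and its Moore--Penrose inverse is $M^\dagger$. For a connected graph, $BB^T(BB^T)^\dagger=Q$.

\section{The Time-Varying Distribution Model}\label{sec.Model}

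The storage levels $x\in\R^n$ are driven by the line flows $\lambda\in\R^m$ and by the supply $Pw$ according to
\begin{equation}\label{eq.Plant}
\dot x=B\lambda+Pw,\qquad \dot w=s(w).
\end{equation}
Solutions are understood in the classical sense, so $w$ is continuously differentiable.

\begin{assumption}\label{ass.W}
The state $w(0)$ lies in a compact set $\mc W$ that is forward invariant for $\dot w=s(w)$.
\end{assumption}

\begin{assumption}\label{ass.Bal}
Total supply equals total demand: $\1^TPw(t)=0$ for all $t\ge0$.
\end{assumption}

Line $j$ has a capacity $\bar\lambda_j\in(0,\infty]$, and is called \emph{uncapacitated} if $\bar\lambda_j=\infty$.

\begin{assumption}\label{ass.Cut}
Every cut between a nonempty proper node set and its complement has infinite capacity. Equivalently, the uncapacitated lines connect all nodes.
\end{assumption}

\section{Optimal Routing and Prices}\label{sec.Routing}

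A flow $\lambda_j$ on line $j$ has a convex cost $\mc P_j(\lambda_j)$, which is infinite for $|\lambda_j|>\bar\lambda_j$. With $\mc P(\lambda)=\sum_j\mc P_j(\lambda_j)$, the routing problem for a given $w$ is
\begin{equation}\label{eq.OFP}
\min_\lambda\ \mc P(\lambda)\quad\text{s.t.}\quad B\lambda+Pw=0.
\end{equation}
Its optimality conditions define the target set
\[
\Gamma=\{(\lambda,w)\in\R^m\times\mc W:\ \nabla\mc P(\lambda)\in\mc R(B^T),\ B\lambda+Pw=0\}.
\]

\begin{assumption}\label{ass.Cost}
On the interval $(-\bar\lambda_j,\bar\lambda_j)$ the cost $\mc P_j$ is $C^\infty$ with $\mc P_j''>0$, and $|\mc P_j'|$ tends to infinity at both ends of the interval.
\end{assumption}

Assumptions \ref{ass.W}--\ref{ass.Cost} are Assumptions 1, 2, 5 and 4 of \cite{BDA}, together with the smoothness and positivity conditions imposed in Section III of that paper (see also Remark \ref{rem.Pos}).

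By Assumption \ref{ass.Cost}, $g_j=(\mc P_j')^{-1}$ is a smooth function on all of $\R$ with $g_j'>0$. Let $g:\R^m\to\R^m$ apply $g_j$ to the $j$-th entry. A vector of \emph{prices} $\zeta\in\R^n$ induces the flow $g(B^T\zeta)$, and $\nabla\mc P(g(B^T\zeta))=B^T\zeta$. We need only one fact about such flows.

\begin{proposition}[No Gain]\label{prop.NoGain}
Let Assumption \ref{ass.Cost} hold. For any $\zeta,\zeta'\in\R^n$, the difference $d=g(B^T\zeta)-g(B^T\zeta')$ satisfies $\|d\|_\infty\le\|Bd\|_1$.
\end{proposition}

\begin{proof}
Put $\eta=\zeta-\zeta'$. Each $g_l$ is strictly increasing, so $d_l$ has the sign of $[B^T\eta]_l$. That is, $d$ runs from higher to lower values of $\eta$. Take a line $j$ with $d_j\ne0$, and let $S$ be the set of nodes where $\eta$ is at least its value at the higher end of $j$. The lines with exactly one end in $S$ include $j$, and all of them carry $d$ out of $S$. Summing over these lines,
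\[
|d_j|\le\sum_l|d_l|=\1_S^TBd\le\|Bd\|_1.\qedhere
\]
\end{proof}

\section{Feedback Controller Analysis}\label{sec.Feedback}

The Jacobian of $\zeta\mapsto Bg(B^T\zeta)$ is the weighted Laplacian $L=BHB^T$, where $H(\zeta)$ is the diagonal matrix with entries $g_j'([B^T\zeta]_j)$. The controller of \cite{BDA} inverts it by means of
\[
\Xi(\zeta)=X^TH^{-1}B^T(BB^T)^\dagger,
\]
where $X(\zeta)$ is the spanning tree matrix of \cite{Biggs}. The appendix defines $X$, which is smooth in $\zeta$, and checks that $LX^TH^{-1}=B$. Since $LQ=L$, it follows that
\begin{equation}\label{eq.Inverse}
LQ\,\Xi=BB^T(BB^T)^\dagger=Q.
\end{equation}
With a gain $k>0$, the controller is
\begin{equation}\label{eq.Controller}
\begin{aligned}
\dot\zeta&=-Q\,\Xi(\zeta)\bigl(Ps(w)+x+kZ\bigr),\qquad Z=Bg(B^T\zeta)+Pw,\\
\lambda&=g(B^T\zeta)-B^Tx.
\end{aligned}
\end{equation}
As in \cite{BDA}, the applied flow $\lambda$ is required to respect the capacities only asymptotically.

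\begin{theorem}[Feedback Controller, {\cite[Theorem 1]{BDA}}]\label{thm.Main}
Let Assumptions \ref{ass.W}--\ref{ass.Cost} hold and let $k>0$. For all $x(0),\zeta(0)\in\R^n$, the solution of \eqref{eq.Plant}, \eqref{eq.Controller} exists for all $t\ge0$, is bounded, and satisfies
\[
\text{\rm(i)}\ \lim_{t\to\infty}B^Tx(t)=0,\qquad
\text{\rm(ii)}\ \lim_{t\to\infty}\mathrm{dist}_\Gamma\bigl(\lambda(t),w(t)\bigr)=0.
\]
\end{theorem}

\begin{proof}
Given $w(\cdot)$, the equations for $(x,\zeta)$ are smooth in the state and continuous in time. Let $[0,t_*)$ be the maximal interval of existence of the solution. The means of $x$ and $\zeta$ are constant, since $\1^T\dot x=\1^T\dot\zeta=0$.

\emph{The errors are linear.} Put $y=Qx$. By Assumption \ref{ass.Bal}, $Q$ fixes both $P\dot w$ and $Z$. Hence \eqref{eq.Inverse} gives
\[
\dot Z=L\dot\zeta+P\dot w=-Q(P\dot w+x+kZ)+P\dot w=-y-kZ.
\]
Also $\dot y=\dot x=-BB^Ty+Z$. Thus $\xi=(y,Z)$ satisfies
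\begin{equation}\label{eq.Linear}
\dot\xi=A\xi,\qquad A=\begin{bmatrix}-BB^T&I\\-I&-kI\end{bmatrix}.
\end{equation}
In an eigenbasis of $BB^T$, the matrix $A$ splits into blocks $\left[\begin{smallmatrix}-\mu&1\\-1&-k\end{smallmatrix}\right]$ with $\mu\ge0$. Each block has negative trace and positive determinant, so $e^{At}\to0$ exponentially.

\emph{The state is bounded.} By \eqref{eq.Linear}, $y$ and $Z$ are bounded on $[0,t_*)$. So are $x$ and $Bg(B^T\zeta)=Z-Pw$. Proposition \ref{prop.NoGain} with $\zeta'=0$ then bounds the flow $f=g(B^T\zeta)$. On an uncapacitated line, $\mc P_j'$ is continuous on all of $\R$, so the price difference $[B^T\zeta]_j=\mc P_j'(f_j)$ is bounded. These lines connect all nodes and the mean of $\zeta$ is constant, so $\zeta$ is bounded. Therefore $t_*=\infty$.

\emph{The limit is optimal.} Now $y\to0$ and $Z\to0$, which gives (i) because $B^Tx=B^Ty$. Any sequence of times tending to infinity has a subsequence along which $(\zeta,w)$ converges to some $(\zeta^*,w^*)\in\R^n\times\mc W$. Along it, $\lambda$ tends to $\lambda^*=g(B^T\zeta^*)$. We have $\nabla\mc P(\lambda^*)=B^T\zeta^*$ and $B\lambda^*+Pw^*=\lim Z=0$, so $(\lambda^*,w^*)\in\Gamma$. This gives (ii).
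\end{proof}

\begin{remark}
The storage function of \cite{BDA} is $\frac12\|\xi\|^2$, and the cancellation behind \eqref{eq.Linear} occurs there in the computation of its derivative. Differentiating $Z$ itself makes that function, the algebraic connectivity estimate and the comparison lemma unnecessary. To bound the prices, \cite{BDA} identifies $\zeta(t)$ at each time with the unique normalized dual solution of an auxiliary flow problem. A bound that is uniform in time then needs a further argument about the dependence of this solution on the data. Proposition \ref{prop.NoGain} replaces that whole step. The uniform bound is also what justifies global existence and the passage from $Z\to0$ to (ii).
\end{remark}

Comparing the prices with the optimal ones, instead of with zero, turns (ii) into an error estimate.

\begin{corollary}[Tracking Error]\label{cor.Rate}
Under the hypotheses of Theorem \ref{thm.Main}, problem \eqref{eq.OFP} with $w=w(t)$ has a unique solution $\lambda^w(t)$ for every $t\ge0$, and
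\[
\|\lambda(t)-\lambda^w(t)\|_\infty\le\|e^{At}\xi(0)\|_1 .
\]
In particular, the error decays exponentially at a rate that depends only on $B$ and $k$.
\end{corollary}

\begin{proof}
Fix $t$ and apply the theorem to the constant supply $w^*=w(t)$, that is, with $s=0$ and $\mc W=\{w^*\}$. The last step of its proof provides $\zeta^*$ such that $\lambda^*=g(B^T\zeta^*)$ satisfies $B\lambda^*+Pw^*=0$. By strict convexity, $\lambda^*$ is the unique minimizer of $\mc P(\lambda)-\zeta^{*T}B\lambda$. The second term is constant on the feasible set of \eqref{eq.OFP}, so $\lambda^w(t)=\lambda^*$.

Returning to the original trajectory, $d=g(B^T\zeta(t))-\lambda^*$ satisfies $Bd=Z(t)$. Proposition \ref{prop.NoGain} yields
\[
\|\lambda(t)-\lambda^*\|_\infty=\|d-B^Ty(t)\|_\infty\le\|Z(t)\|_1+\|y(t)\|_1=\|e^{At}\xi(0)\|_1.\qedhere
\]
\end{proof}

\begin{remark}\label{rem.Pos}
The condition $\mc P_j''>0$ is needed for $H$, and hence the controller, to be defined. It cannot be weakened to strict convexity by extending the controller continuously. For two nodes joined by one uncapacitated line of cost $\lambda^4/4$, the matrix $\Xi$ is $|B^T\zeta|^{2/3}$ times a constant matrix. Thus $\zeta\equiv0$ solves the extended equation, and the constant supply $Pw=B$ then gives $B^Tx\to1$.
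\end{remark}

\section{Example}\label{sec.Example}

Consider the triangle network of \cite[Section V]{BDA}, which has two uncapacitated lines and one line of finite capacity, and take $k=1$. Here $BB^T=3Q$, so \eqref{eq.Linear} reads $\dot y=-3y+Z$, $\dot Z=-y-Z$. With $y_0=y(0)$ and $Z_0=Z(0)$, its solution is
\[
y(t)=e^{-2t}\bigl(y_0+t(Z_0-y_0)\bigr),\qquad Z(t)=e^{-2t}\bigl(Z_0+t(Z_0-y_0)\bigr).
\]
For all costs and supplies that satisfy the assumptions, Corollary \ref{cor.Rate} therefore gives
\[
\|\lambda(t)-\lambda^w(t)\|_\infty\le(1+2t)\,e^{-2t}\bigl(\|y_0\|_1+\|Z_0\|_1\bigr).
\]

\section{Conclusions}

We derived the convergence theorem of \cite{BDA} from a linear error equation and a cut inequality. The costs do not appear in the error equation, and the cut inequality uses only the monotonicity of their derivatives. For this reason the flows converge at a rate that is independent of the costs. As in the original theorem, the result requires a measured supply and uncapacitated lines that connect the network.

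\section*{Appendix: The Spanning Tree Formula}

The following identity is classical \cite[p.~659]{Biggs} and is quoted without proof in \cite{BDA}. We verify it to keep the paper self-contained.

Let the graph be connected, let $H=\mathrm{diag}(h_1,\dots,h_m)$ with all $h_j>0$, and let $b_j$ be column $j$ of $B$. For a spanning tree $T$, viewed as a set of lines, put $h(T)=\prod_{j\in T}h_j$, and let $\bar h=\sum_Th(T)$. For $j\in T$, let $u_{T,j}$ be the indicator vector of the component of $T\setminus\{j\}$ that contains the initial node of $j$. The matrix $X\in\R^{m\times n}$ is defined by taking
\[
\frac1{\bar h}\sum_{T\ni j}h(T)\,u_{T,j}^T
\]
as its $j$-th row. It is a smooth function of the positive weights $h_j$.

\begin{proposition}[Tree Identity]
With these definitions, $BHB^TX^TH^{-1}=B$.
\end{proposition}

\begin{proof}
Put $c_T(j,l)=b_l^Tu_{T,j}$ if $j\in T$, and $c_T(j,l)=0$ otherwise. Then $c_T(j,l)\ne0$ exactly when $j\in T$ and $T'=(T\setminus\{j\})\cup\{l\}$ is a spanning tree. In that case $h(T')=h(T)h_l/h_j$ and $c_{T'}(l,j)=c_T(j,l)$. Indeed, both signs are $+1$ if the initial nodes of $j$ and $l$ lie in the same component of $T\setminus\{j\}=T'\setminus\{l\}$, and both are $-1$ otherwise. For fixed $j$ and $l$, the exchange $T\mapsto T'$ is a bijection from the trees with $c_T(j,l)\ne0$ to those with $c_{T'}(l,j)\ne0$. Hence column $j$ of $\bar h\,BHB^TX^TH^{-1}$ is
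\[
\sum_l\sum_Th(T)\frac{h_l}{h_j}\,c_T(j,l)\,b_l=\sum_{T'}h(T')\sum_lc_{T'}(l,j)\,b_l .
\]
The nonzero terms of the last inner sum belong to the path in $T'$ from the initial to the terminal node of $j$, each line being signed by the direction in which it is traversed. This sum telescopes to $b_j$, so the column equals $\bar h\,b_j$.
\end{proof}

\end{document}
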